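\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\def\cT{{\mathcal T}}
\def\cR{{\mathcal R}}
\def\cP{{\mathcal P}}
\def\cC{{\mathcal C}}
\def\cN{{\mathcal N}}
\def\eref#1{(\ref{#1})}

\newtheorem{mydef}{Definition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myeg}{Example}

\title{Synchronization and Geometric Product Form\\ in Live and Bounded Free-Choice Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a live and bounded free-choice Petri net with one given initial marking and one given vector of constant firing rates. We ask whether its stationary distribution has the geometric product form $\prod_p u_p^{x_p}$, without assuming weak reversibility or any partial balance. If some reachable marking puts four tokens in every input place of some transition, the answer is positive exactly when the net behaves as a closed Jackson network. For live and bounded marked graphs, we solve the problem for every marking. A product form exists for some rates if and only if the causal order of the firings is a cylinder or a strip (a planar region, possibly interrupted by two-party barriers). We determine all the corresponding rates, and they can be recognized in polynomial time.
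\end{abstract}

\section*{Introduction}

A Petri net can split a task into parts and wait for all of them to finish, which a Jackson network cannot do. A basic question about Markovian Petri nets is how much of this synchronization is compatible with a product form.

\medskip

The classical conditions are sufficient ones. A net which is weakly reversible and has deficiency zero has a product form for all rates, see Haddad, Moreaux, Sereno and Silva~\cite{HMSS} and Mairesse and Nguyen~\cite{MaNg}. The latter authors also show that a weakly reversible free-choice net is a Jackson network in disguise. This is often summarized by saying that the product form free-choice nets are the Jackson networks, see for instance~\cite{HMN}. However, weak reversibility is the condition for solving the linear traffic equations~\cite{BoSe}. As pointed out in~\cite{MaNg}, a product form does not have to come from traffic equations.

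In the chemical literature, Cappelletti and Wiuf~\cite{CaWi} prove converse results for mass-action rates and Poisson factors, and Pascual-Escudero and Hoessly~\cite{PEH} give algebraic tests for more general factors. These results ask for the same factors on a family of communicating classes. In a Petri net model, the initial marking is part of the data and there is only one class to work with.

\medskip

So, for one marking and one choice of rates, which free-choice nets have a product form?

\medskip

We study this question for live and bounded nets with constant rates. By product form we mean the geometric one of~\cite{HMN}, which is the one that the deficiency zero theory provides for such rates. We prove two results.

The first one says that synchronization and queueing cannot be combined. Assume that, in some reachable marking, a single transition has four tokens in each of its input places. If the net has a product form for one choice of rates, then the whole net behaves as a closed Jackson network (Theorem~\ref{th:fc}). The same holds if every transition can have three tokens in each of its input places. Under either assumption, no tuning of the rates produces a product form outside the Jackson class.

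Some assumption on the tokens is needed, and the second result lists all the exceptions among marked graphs, the class which models fork-join networks with blocking (Theorem~\ref{th:mg}). The causal order of the firings has to be two-dimensional: it is a cylinder or a strip, the latter possibly interrupted by barriers. Away from boundaries and barriers, the firing with coordinates $(i,j)$ must have a rate of the form $\alpha_i+\beta_j$.

These additive rates are those of exactly solvable last passage percolation~\cite{BoPe}. That they yield a product form is in essence the Burke property of Bal\'azs, Cator and Sepp\"al\"ainen~\cite{BCS}; see \cite{DEHP,BCY} for the diagonal strip. Our contribution is the converse: starting from an arbitrary live and bounded marked graph, the product form forces both this geometry and these rates.

\medskip

We do not classify the free-choice nets with conflicts and few tokens. Section~\ref{sse-cex} shows that new examples occur there.

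\section{Model}

\subsection{Petri nets}

Our nets are non-weighted. A net has a finite set of places $\cP$, a finite set of transitions $\cT$, and an initial marking $M_0\in\N^{\cP}$. A transition $t$ has a set of input places $I(t)$ and a set of output places $O(t)$. These sets may intersect, and we identify them with vectors of $\{0,1\}^{\cP}$. The incidence matrix $N$ has columns $N_t=O(t)-I(t)$. The transition $t$ is {\em enabled} at the marking $x$ if $x\geq I(t)$, and its firing leads to $x+N_t$. We denote by $\cR$ the set of markings reachable from $M_0$. The {\em marking graph} has nodes $\cR$ and one arc, labelled by the transition, for each possible firing.

The net is {\em bounded} if $\cR$ is finite, {\em safe} if $\cR\subset\{0,1\}^{\cP}$, and {\em live} if every transition can eventually be enabled from every marking of $\cR$.

\medskip

{\em Throughout, nets are connected, live and bounded, and $N_t\neq0$ for all $t$.} Such a net is strongly connected~\cite[Theorem 2.25]{DeEs}.

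\begin{mydef}[Free-choice net, marked graph]
The net is {\em free-choice} if any two of the sets $I(t)$ are equal or disjoint. It is a {\em marked graph} if each place has exactly one input transition and one output transition.
\end{mydef}

In a free-choice net, a {\em cluster} is a maximal set $c$ of transitions having the same input set, denoted by $I_c$. Let $\cC$ be the set of clusters and $[t]$ the cluster of $t$. The transitions of a cluster are enabled together, and an enabled cluster stays enabled until one of them fires. A marked graph is free-choice, and its clusters are singletons.

\subsection{Product form and Jackson networks}

Each transition $t$ has a rate $\kappa_t>0$. The {\em marking process} is the continuous-time Markov chain on $\cR$ in which each enabled transition $t$ fires at rate $\kappa_t$.

\begin{mydef}[Product form]
The net has a {\em product form} for the rates $\kappa$ if there is a strictly positive vector $(u_p)_{p\in\cP}$ such that $u^x=\prod_p u_p^{x(p)}$ is an invariant measure of the marking process on $\cR$.
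\end{mydef}

The vector $u$ may depend on $\kappa$ and on $M_0$. For a safe net, every product of positive local factors is proportional to such a measure. If there is a product form, then no state is transient, so the marking graph is strongly connected.

Define the set of transitions leading to $x$, and the {\em reversed rates}, by
\[
B(x)=\{t:\ x\geq O(t),\ x-N_t\in\cR\},\qquad \kappa'_t=\kappa_t\,u^{-N_t}.
\]
Write $\kappa'(S)=\sum_{t\in S}\kappa'_t$. After division by $u^x$, the balance equations read
\begin{equation}\label{eq:bal}
\forall x\in\cR,\qquad \sum_{t:\ x\geq I(t)}\kappa_t=\kappa'(B(x)).
\end{equation}

\begin{mydef}[Jackson net]\label{def:jackson}
Consider a free-choice net and a map $t\mapsto t^+$ from $\cT$ to $\cC$. They define a state machine with set of places $\cC$, in which $t$ moves a token from $[t]$ to $t^+$. The net is a {\em Jackson net} if, for some such map and some number of tokens, the state machine is strongly connected and the two labelled marking graphs are isomorphic.
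\end{mydef}

The marking process is then the queue-length process of a closed Jackson network. Queue $c$ has service rate $\mu_c=\sum_{t\in c}\kappa_t$ and routing probabilities $\kappa_t/\mu_c$.

\section{Marked graphs and product form}

\subsection{The poset of events}\label{sse-events}

We recall the classical unfolding of a marked graph. The set of {\em events} is $H=\cT\times\Z$, where $(t,k)$ stands for the $k$-th firing of $t$. It is ordered by the transitive closure of
\begin{equation}\label{eq:gen}
(t,k)<(t,k+1),\qquad (s,k)<(t,k+M_0(p))\ \mbox{ for each place $p$ from $s$ to $t$.}
\end{equation}
This is an order because, by liveness, every circuit is marked. The shift $\theta(t,k)=(t,k+1)$ is an automorphism. Intervals are finite, and antichains have at most $|\cT|$ elements. By strong connectivity,
\begin{equation}\label{eq:dir}
\forall e,f\in H,\qquad \theta^{-n}e<f\ \mbox{ for all large $n$.}
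\end{equation}

An {\em ideal} is a down-closed subset of $H$ different from $\emptyset$ and $H$. The ideals are the sets $J=\{(t,k):k\leq z_t\}$, where $z\in\Z^{\cT}$ is such that
\[
x(J):=M_0+Nz\geq0 .
\]
The transitions enabled at $x(J)$ are those of the minimal events of $H\setminus J$, and a firing adds the event to $J$. The kernel of $N$ is spanned by $(1,\dots,1)$. It follows that $J\mapsto x(J)$ is a bijection from the ideals modulo $\theta$ onto $\cR$, and that $B(x(J))$ consists of the transitions of the maximal events of $J$. For $e=(t,k)$, we write $\kappa_e=\kappa_t$ and $\kappa'_e=\kappa'_t$.

\medskip

We write $f\lessdot e$, and call $(f,e)$ an {\em edge}, if $f<e$ with no event in between. Let $L(e)$ and $U(e)$ be the sets of lower and upper covers of $e$. They are non-empty. For $e\neq e'$, set $L(e,e')=L(e)\cap L(e')$ and $U(e,e')=U(e)\cap U(e')$.

An edge is {\em proper} if its ends belong to different transitions. By \eref{eq:dir}, the proper edges project to a strongly connected graph on $\cT$.

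\begin{mylem}\label{le:circuit}
If no event is the head of two proper edges, then the labelled marking graph is that of a circuit passing once through every transition. In particular, the net is a Jackson net.
\end{mylem}

\begin{proof}
The above graph on $\cT$ has in-degree one, so it is a circuit. An edge is one of the generating relations \eref{eq:gen}, so each arc of this circuit comes from a place. Keeping only one such place per arc does not change $H$. Hence it does not change the ideals modulo $\theta$.
\end{proof}

\subsection{Strips, cylinders and balanced labellings}

\begin{mydef}[Cylinder, strip]
The poset $H$ is a {\em cylinder} if its Hasse diagram is the quotient of the directed grid $\Z^2$ by a vector $(m,-n)$ with $m,n\geq2$.

It is a {\em strip} if it can be partitioned into finite non-empty rows $V_n$, $n\in\Z$, each arranged from left to right, so that every edge goes from a row to the next one, and the edges between $V_n$ and $V_{n+1}$ form:
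\begin{itemize}
\item either a {\em zigzag}, that is, a path which alternates between the two rows and visits all the events of each row from left to right;
\item or a {\em barrier}, that is, $|V_n|=|V_{n+1}|=2$ and the four edges are present.
\end{itemize}
\end{mydef}

A strip without barriers is the region of $\Z^2$ lying between two non-crossing up-right paths, the rows being the antidiagonals. In a strip or a cylinder, each event has at most two lower covers and at most two upper covers.

\begin{mydef}[Balanced labelling]
A {\em balanced labelling} is a $\theta$-invariant map $\lambda$ from the edges to $(0,\infty)$ such that
\begin{equation}\label{eq:face}
\forall e\neq e',\qquad \sum_{f\in L(e,e')}\lambda(f,e')=\sum_{g\in U(e,e')}\lambda(e,g).
\end{equation}
\end{mydef}

When both sums have one term, \eref{eq:face} says that opposite sides of a square carry the same label.

\begin{mythm}\label{th:mg}
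Consider a live and bounded marked graph with a given initial marking.
\begin{enumerate}
\item It has a product form for some rates if and only if $H$ is a strip or a cylinder.
\item In that case, the rates giving a product form are exactly those of the form
\begin{equation}\label{eq:rates}
\kappa_e=\sum_{f\in L(e)}\lambda(f,e),
\end{equation}
where $\lambda$ is a balanced labelling. The reversed rates, which determine the stationary distribution, are $\kappa'_e=\sum_{g\in U(e)}\lambda(e,g)$.
\end{enumerate}
\end{mythm}

\begin{myeg}\label{eg:fj}
Consider the fork-join net with transitions
\[
t_0:\ q_1+q_2\rightarrow p_1+p_2,\qquad t_1:\ p_1\rightarrow q_1,\qquad t_2:\ p_2\rightarrow q_2,
\]
and $M_0=q_1+q_2$. It is neither weakly reversible nor a Jackson net. Its poset is a strip whose rows have alternately one and two events. There is a product form if and only if $\kappa_0=\kappa_1+\kappa_2$. With three branches, there is no product form for any rates.
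\end{myeg}

\begin{myeg}
Consider a line of servers $t_0,\dots,t_n$, $n\geq 2$, separated by buffers of capacity one. Its poset is a diagonal strip, and the condition is $\kappa_1=\dots=\kappa_{n-1}=\kappa_0+\kappa_n$. This is the known product form case of the open exclusion process~\cite{DEHP}.
\end{myeg}

\subsection{Proof of Theorem \ref{th:mg}}

We begin with the sufficient condition.

\begin{mylem}\label{le:cut}
Assume that $|L(e)|\leq2$ and $|U(e)|\leq2$ for all $e$. Let $\lambda$ be any real function on the edges. Let $a_e$, resp.\ $b_e$, be the sum of $\lambda$ over the edges entering, resp.\ leaving, $e$. Then, for every ideal $J$,
\[
\sum_{e\in\min(H\setminus J)}a_e-\sum_{e\in\max J}b_e
=\sum_{e\in J,\ e'\notin J}\Bigl(\sum_{f\in L(e,e')}\lambda(f,e')-\sum_{g\in U(e,e')}\lambda(e,g)\Bigr).
\]
\end{mylem}

\begin{proof}
Sum $\lambda$ in two ways over the finitely many edges leaving $J$. If $(e,g)$ leaves $J$, then either $g$ is minimal in $H\setminus J$, or its other lower cover $e'$ is outside $J$. If $(f,e')$ leaves $J$, then either $f$ is maximal in $J$, or its other upper cover $e$ is in $J$.
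\end{proof}

\begin{mylem}\label{le:suff}
Assume that $|L(e)|\leq2$ and $|U(e)|\leq2$ for all $e$, and let $\lambda$ be a balanced labelling. Then the rates $\kappa=a$ give a product form, with $\kappa'=b$.
\end{mylem}

\begin{proof}
By Lemma~\ref{le:cut}, the equations \eref{eq:bal} hold with $b$ in place of $\kappa'$. Choose $\rho>0$ such that $\prod_t\kappa_t/(\rho b_t)=1$. Since $\ker N$ is spanned by $(1,\dots,1)$, there is $u>0$ such that $u^{N_t}=\kappa_t/(\rho b_t)$ for all $t$. This means that $\kappa'=\rho b$.

Now multiply both sides of \eref{eq:bal} by $u^x$ and sum over $\cR$. Whatever $u$ is, the two results are equal, since both are the total flow on the arcs of the marking graph. Hence $\rho=1$.
\end{proof}

Every cylinder has the balanced labelling $\lambda=1$. Every strip has the balanced labelling equal to $1$ on zigzags and to $1/2$ on barriers. This proves the sufficiency in both parts of the theorem. For the rest of the proof, we assume that there is a product form.

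\medskip

Equation \eref{eq:bal} is a linear relation between what combinatorialists call toggleability statistics~\cite{DHPP}. We expand it in monomials, as is usual for exclusion processes~\cite{BrLi}, and we use the positivity of the rates.

\begin{mylem}\label{le:local}
We have $|L(e)|\leq2$ and $|U(e)|\leq2$ for all $e$. Moreover,
\begin{align}
\sum_{g\in U(e,e')}\kappa_g&=\sum_{f\in L(e,e')}\kappa'_f\qquad\mbox{for all } e\neq e',\label{eq:two}\\
\kappa_e+\kappa'_e&=\sum_{f\in L(e)}\kappa'_f+\sum_{g:\,L(g)=\{e\}}\kappa_g\qquad\mbox{for all } e.\label{eq:one}
\end{align}
\end{mylem}

\begin{proof}
For a non-empty antichain $A$, set $y_A(J)={\bf 1}_{\{A\subset J\}}$. By inclusion-exclusion, \eref{eq:bal} is the following identity between functions of $J$:
\[
\sum_e\kappa_e\bigl[y_{L(e)}-y_{\{e\}}\bigr]
=\sum_e\kappa'_e\Bigl[y_{\{e\}}+\sum_{\emptyset\neq A\subset U(e)}(-1)^{|A|}y_A\Bigr].
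\]
At each $J$, only finitely many brackets are non-zero. Let $J_A$ be the ideal generated by $A$, and set $\Delta_AF=\sum_{S\subset A}(-1)^{|S|}F(J_A\setminus S)$. For an antichain $A'$, the number $\Delta_Ay_{A'}$ vanishes unless $A\subset A'\subset J_A$, that is, unless $A'=A$. In that case it equals $1$.

Applying $\Delta_{\{e\}}$ to the identity gives \eref{eq:one}. For $|A|\geq2$, applying $\Delta_A$ gives
\[
\sum_{g:\,L(g)=A}\kappa_g=(-1)^{|A|}\sum_{f:\,U(f)\supset A}\kappa'_f .
\]
When $|A|=3$, the two sides have opposite signs, so both vanish. Hence no event has three upper covers. The right side is then zero whenever $|A|\geq3$, so no event has more than two lower covers. The case $|A|=2$ is \eref{eq:two}. (For comparable $e,e'$, both sums in \eref{eq:two} are empty.)
\end{proof}

By \eref{eq:two}, two events have a common lower cover if and only if they have a common upper cover. We then call them {\em siblings}. An event has at most two siblings. The next two lemmas cover the two possible cases and complete the proof.

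\begin{mylem}
If every event has two siblings, then $H$ is a cylinder, and \eref{eq:rates} holds for some balanced labelling.
\end{mylem}

\begin{proof}
Each event has exactly two upper and two lower covers. Two siblings have exactly one common upper cover and one common lower cover.

Call {\em frame} a triple $F=(e;e_1,e_2)$ with $U(e)=\{e_1,e_2\}$. Write $U(e_1)=\{h_1,g\}$ and $U(e_2)=\{g,h_2\}$, and define
\[
XF=(e_1;h_1,g),\qquad YF=(e_2;g,h_2),\qquad \iota F=(e;e_2,e_1).
\]
The map $X$ is a bijection: from $(e_1;h_1,g)$, we recover $e_2$ as the other lower cover of $g$, and then $e$. So is $Y=\iota X\iota$. Let $g_i$ be the common upper cover of $g$ and $h_i$. Since $h_1\neq h_2$, we have $g_1\neq g_2$, and therefore $XYF=YXF=(g;g_1,g_2)$.

Fix a frame $F_0$ and let $\varphi(i,j)$ be the first entry of $X^iY^jF_0$. The map $\varphi$ sends the two upper neighbours of a point of $\Z^2$ to the two upper covers of its image. The same follows for lower neighbours. Since the Hasse diagram is connected, $\varphi$ is onto.

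Suppose that $\iota F=X^iY^jF$ for some frame $F$. Applying $\iota$ gives $F=(XY)^{i+j}F$, so $j=-i$ because $H$ has no cycle. Then $\iota$ fixes $Y^{-i}F$, which is absurd. Consequently, $\varphi(v)=\varphi(v')$ if and only if $v-v'$ belongs to the stabilizer $\Gamma\subset\Z^2$ of $F_0$. The group $\Gamma$ contains no non-zero non-negative vector, and it is non-trivial because antichains are finite. So it is generated by some $(m,-n)$ with $m,n\geq1$. Since $\varphi(1,0)$ and $\varphi(0,1)$ are distinct covers of $\varphi(0,0)$, we have $m,n\geq2$.

Lift the rates to $\Z^2$. Equation \eref{eq:two} gives $\kappa'_{i,j}=\kappa_{i+1,j+1}$, and \eref{eq:one} becomes
\[
\kappa_{i,j}+\kappa_{i+1,j+1}=\kappa_{i,j+1}+\kappa_{i+1,j}.
\]
Hence $\kappa_{i,j}=\alpha_i+\beta_j$, where
\[
\alpha_i=\min_j\kappa_{i,j}-\tfrac12\min_t\kappa_t>0,\qquad
\beta_j=\min_i\kappa_{i,j}-\tfrac12\min_t\kappa_t>0 .
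\]
Label the horizontal edge entering $(i,j)$ by $\alpha_i$, and the vertical one by $\beta_j$. In both formulas, the first minimum ranges over the heads of the edges obtained from the given edge by repeatedly passing to the opposite side of a square. This description does not involve $\varphi$, so the labelling is well defined on $H$ and $\theta$-invariant. It satisfies \eref{eq:face} and \eref{eq:rates}.
\end{proof}

\begin{mylem}
If some event has at most one sibling, then $H$ is a strip, and \eref{eq:rates} holds for some balanced labelling.
\end{mylem}

\begin{proof}
{\em Rows.} The component $V_0$ of this event in the sibling graph is a path with an endpoint. If it were infinite, it would contain two events of the same transition. Some $\theta^m$, $m>0$, would then preserve it and fix its endpoint, which is impossible. So $V_0$ is a finite path $e_1,\dots,e_r$.

Let $V_1$ be the set of upper covers of $e_1,\dots,e_r$. All the lower covers of the events of $V_1$ belong to $V_0$. If $e_i$ and $e_{i+1}$ have two common upper covers, then they have no other sibling, so $r=2$ and we have a barrier. Otherwise, $V_1$ consists of one common cover for each consecutive pair, and possibly of covers attached only to $e_1$ or only to $e_r$. By the bound on the number of covers, the edges form a zigzag. In both cases, $V_1$ is again a component of the sibling graph and a finite path.

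Iterating upwards, and symmetrically downwards, we obtain rows $V_n$, $n\in\Z$. They cover $H$ by connectedness. They are distinct components because $H$ has no cycle. So $H$ is a strip, and $\theta$ permutes its rows.

\medskip

{\em Labels.} Equation \eref{eq:bal} at the ideal $\bigcup_{m\leq n}V_m$ gives
\[
\sum_{f\in V_n}\kappa'_f=\sum_{e\in V_{n+1}}\kappa_e=:S_n .
\]
On a zigzag, there are therefore unique real labels whose sum is $\kappa'_f$ at each $f\in V_n$ and $\kappa_e$ at each $e\in V_{n+1}$. On a barrier, the positive labels $\lambda(f,e)=\kappa'_f\kappa_e/S_n$ have the same sums. The resulting $\lambda$ is $\theta$-invariant and satisfies \eref{eq:rates}.

Let $J$ consist of the rows below $V_n$ and of a non-empty proper initial or final segment of $V_n$. Exactly one pair of siblings is separated by $J$. By \eref{eq:bal} and Lemma~\ref{le:cut}, this ordered pair satisfies \eref{eq:face}. All ordered pairs of siblings arise in this way.

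\medskip

{\em Positivity.} Suppose that $\lambda(f_0,e_0)\leq0$. This edge lies in a zigzag, and $e_0$ has a second lower cover $e_1$, since $\kappa_{e_0}>0$. By \eref{eq:face}, there is $f_1\in L(f_0,e_1)$ with $\lambda(f_1,e_1)\leq0$. Iterating, we get two infinite descending chains $(f_j)$ and $(e_j)$ which meet only zigzags, such that $f_j\lessdot e_j$, and such that $f_j$ and $e_{j+1}$ are neighbours in a row.

Say that $e_1$ is to the right of $f_0$. The edges of a zigzag do not cross, so $e_{j+1}$ is to the right of $f_j$ for all $j$. An ascending path from $e_{j+1}$ cannot cross the edges $(f_i,e_i)$, so it stays to the right of the chain $(f_i)$. Hence no $e_j$ is below $f_0$. This contradicts \eref{eq:dir}.
\end{proof}

\subsection{Additional results}

\begin{mycor}\label{cor:twice}
If a live and bounded marked graph has a product form for some rates, and if some transition can fire twice in a row, then it is a Jackson net.
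\end{mycor}

\begin{proof}
The events $e$ of this transition satisfy $e\lessdot\theta e$. Let $(e,r)$ be a proper edge, so that $U(e)=\{\theta e,r\}$. We show that $r\lessdot\theta r$.

The siblings $\theta e$ and $r$ have a common upper cover, which is $\theta r$ or $\theta^2e$. In the first case we are done. In the second case, $L(\theta e)=\{e,\theta^{-1}r\}$. Choose $w$ with $r\leq w\lessdot\theta r$. Then $w$ and $\theta e$ are siblings, so $w$ covers $e$ or $\theta^{-1}r$. Both lie strictly below $r$, so $w=r$.

Thus $L(\theta r)=\{r,\theta e\}$, and only one proper edge enters $\theta r$. The argument can be repeated from $r$, and it reaches every transition. Lemma~\ref{le:circuit} applies.
\end{proof}

In particular, the five-state marked graph proposed in~\cite{MaNg} as a product form net without traffic equations has no geometric product form. It has a transition which can fire twice in a row, and a circuit of three queues never has five states. The measure displayed there fails the balance equation at $(1,1,0,0)$. Example~\ref{eg:fj} can be used in its place.

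\paragraph{Algorithmic complexity.}
We have $(s,j)\leq(t,k)$ if and only if $k-j$ is at least the minimal number of tokens on a path from $s$ to $t$. So the edges modulo $\theta$ are obtained by a shortest path computation. By Lemmas~\ref{le:suff} and~\ref{le:local} and Theorem~\ref{th:mg}, it then suffices to check the bound on the number of covers, and to test whether the linear system \eref{eq:face}--\eref{eq:rates}, which has at most $2|\cT|$ unknowns, has a positive solution. For rational rates, the existence of a product form is thus decidable in polynomial time, with $M_0$ written in binary.

\section{Free-choice nets and product form}

\subsection{The main result}

\begin{mydef}[Degree]
The {\em degree} $\deg(c)$ of a cluster $c$ is the largest $k$ such that $x\geq kI_c$ for some $x\in\cR$.
\end{mydef}

\begin{mythm}\label{th:fc}
Consider a live and bounded free-choice net with a given initial marking. Assume that some cluster has degree at least $4$, or that all the clusters have degree at least $3$. The following statements are equivalent:
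\begin{itemize}
\item[(i)] the net has a product form for some rates;
\item[(ii)] the net has a product form for all rates;
\item[(iii)] the net is a Jackson net.
\end{itemize}
\end{mythm}

We use four known facts on live and bounded free-choice nets. A {\em trap} is a non-empty set of places $\Theta$ such that $I(t)\cap\Theta\neq\emptyset$ implies $O(t)\cap\Theta\neq\emptyset$. A {\em T-component} is a subnet, generated by a set of transitions together with all their input and output places, which is a strongly connected marked graph. It contains at most one transition of each cluster.

\begin{itemize}
\item[(F1)] For each cluster $c$, there is a unique marking $M_c\in\cR$ which enables $c$ and no other cluster. It can be reached from any $x\in\cR$ without firing $c$.
\item[(F2)] Every transition belongs to a T-component. Every T-component is live under the restriction of some marking of $\cR$ \cite[Theorems 5.18 and 5.20]{DeEs}.
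\item[(F3)] If the marking graph is strongly connected, then $x\in\N^{\cP}$ belongs to $\cR$ if and only if $x-M_0$ is in the column space of $N$ and $x$ marks every trap \cite[Chapter 9]{DeEs}.
\item[(F4)] The rank of $N$ is $|\cC|-1$ \cite[Chapter 6]{DeEs}.
\end{itemize}

Fact (F1) is the blocking theorem of Gaujal, Haar and Mairesse~\cite[Theorem 3.1]{GHM}, see also~\cite{Weh}. (Their definition of free choice is narrower. To meet it, insert a transition and a place between $I_c$ and $c$, for each $c$, and block the new transition.) It implies that $M_c\geq\deg(c)I_c$.

\medskip

We may assume that $N$ has no zero row. Indeed, such a row is a permanently marked place attached to a single cluster. By boundedness, this cluster also has an input place with a non-zero row. Deleting the former place keeps the net connected, preserves the marking graph, and does not decrease the degrees.

\medskip

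The implication (ii)$\Rightarrow$(i) is clear. Let us prove (iii)$\Rightarrow$(ii). Let $A$ be the incidence matrix of the state machine. Its kernel is spanned by the circuits, and each circuit labels a closed path of the marking graph. So $\ker A\subset\ker N$. By (F4), the two matrices have the same rank, hence the same row space. Let $w>0$ solve the traffic equations $\mu_dw_d=\sum_{t:\,t^+=d}\kappa_tw_{[t]}$. There is then $u>0$ such that $u^{N_t}=w_{t^+}/w_{[t]}$ for all $t$, and $u^x$ is proportional to the invariant measure $\prod_cw_c^{n_c}$ of Gordon and Newell~\cite{GoNe}.

\medskip

It remains to prove (i)$\Rightarrow$(iii). {\em In Sections \ref{sse-prop} to \ref{sse-end}, we assume that the net has a product form.} So (F3) applies, and \eref{eq:bal} says that $\kappa'(B(x))$ is the sum of the $\mu_c$ over the clusters enabled at $x$. We show that a large degree spreads to all the clusters, then that the T-components behave as circuits, and finally that these circuits fit together.

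\subsection{Propagation of the degree}\label{sse-prop}

\begin{mylem}\label{le:test}
Let $x\in\cR$ enable $t$.
\begin{itemize}
\item[(a)] If $\sigma\in B(x)$ and $x\geq O(\sigma)+I(t)$, then $\sigma\in B(x+N_t)$.
\item[(b)] If $x\geq2I(t)$ and the firing of $t$ enables no new cluster, then $t\in B(x)$.
\end{itemize}
\end{mylem}

\begin{proof}
In (a), we have $x-N_\sigma\geq I(\sigma)+I(t)$, so we may fire $t$ and then $\sigma$ from $x-N_\sigma$. In (b), part (a) gives $B(x)\subset B(x+N_t)$. The two sets have the same weight by \eref{eq:bal}, so they are equal. The second one contains $t$.
\end{proof}

\begin{mylem}\label{le:degree}
Let $c$ be a cluster of degree $k\geq4$, let $t\in c$, and let $d\neq c$ be a cluster enabled at $M_c+N_t$. Then $\deg(d)\geq k$.
\end{mylem}

\begin{proof}
Suppose that $\deg(d)<k$. The marking $M_c+kN_t$ is reachable, so some $r\in I_d\setminus O(t)$ satisfies $M_c(r)<k$. Choose $r\in I_d\setminus O(t)$ with $j=M_c(r)$ minimal. Then $1\leq j\leq k-1$.

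Let $s$ be any transition with $N_s(r)=-1$. There is one, because the row of $r$ is non-zero and the net is live and bounded. It belongs to $d$. Set
\[
x_i=M_c+iN_t+jN_s .
\]
We have $x_j\in\cR$, by firing $t$ and then $s$, each $j$ times. We claim that
\begin{equation}\label{eq:claim}
1\leq i\leq j,\quad x_i\in\cR\quad\Longrightarrow\quad t\in B(x_i).
\end{equation}

We have $x_i\geq(k-i)I_c$, so $t$ is enabled at $x_i$. Its firing enables no new cluster: $r$ remains empty, and the places of $O(t)\setminus(I_c\cup I_d)$ are already marked. If $x_i\geq2I_c$, then \eref{eq:claim} follows from Lemma~\ref{le:test}(b).

\medskip

Otherwise, $i=j=k-1\geq3$. We compare $x=x_j$ with $y=x-N_s\in\cR$. The same places of $I_c$ hold exactly one token in $x$ and in $y$: they are those holding one token in $M_c+jN_t$ and not fed by $s$. Call $Z$ this non-empty set. At both markings, the firing of $t$ empties $Z$, disables $c$, and enables no new cluster ($d$ is already enabled at $y$).

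For $w\in\{x,y\}$, let $B_Z(w)=\{\sigma\in B(w):O(\sigma)\cap Z\neq\emptyset\}$. By Lemma~\ref{le:test}(a), this set equals $B(w)\setminus B(w+N_t)$. Subtracting the equations \eref{eq:bal} at $w$ and at $w+N_t$, we get
\begin{equation}\label{eq:loss}
\kappa'(B_Z(w))=\mu_c+\kappa'\bigl(B(w+N_t)\setminus B(w)\bigr).
\end{equation}

Next we show that
\begin{equation}\label{eq:incl}
B(y+N_s)\subset B(y),\qquad B(y+N_t)\subset B(y).
\end{equation}
The marking $y$ marks $I_d$. Since $j\geq3$, it has at least two tokens in each place of $O(s)$ and of $O(t)\setminus I_d$. Let $y'$ be $y+N_s$ or $y+N_t$, and let $\sigma\in B(y')$. Every place marked by $y'$ is marked by $y$, so $y\geq O(\sigma)$. Suppose that $y-N_\sigma\notin\cR$. By (F3), this marking leaves some trap $\Theta$ empty, so $y\leq1$ on $\Theta$. Then $\Theta$ avoids $O(s)$ and $O(t)\setminus I_d$. Being a trap which avoids $O(s)$, it also avoids $I_d$. Hence $y'\leq y$ on $\Theta$, and the reachable marking $y'-N_\sigma$ leaves $\Theta$ empty. This contradicts (F3) and proves \eref{eq:incl}.

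By \eref{eq:incl}, and by \eref{eq:loss} for $w=y$, we have $\kappa'(B_Z(x))\leq\kappa'(B_Z(y))=\mu_c$. Then \eref{eq:loss} for $w=x$ forces $B(x+N_t)\subset B(x)$. So $t\in B(x)$, and \eref{eq:claim} is proved.

\medskip

Applying \eref{eq:claim} for $i=j,j-1,\dots,1$, we obtain $x_0=M_c+jN_s\in\cR$. Let $p\in I_d$ be empty at $M_c$. Since $x_0(p)\geq0$, we have $p\in O(s)$. This holds for every $s$ with $N_s(r)=-1$. So each transition of $d$ has $p$ or $r$ as an output place, and $\{p,r\}$ is a trap. It is empty at $x_0$, which contradicts (F3).
\end{proof}

To reach all the clusters, we work inside the T-components.

\begin{mylem}\label{le:comp}
Let $\cN'$ be a T-component. There is $M\in\cR$ under which $\cN'$ is live, and which enables no cluster disjoint from $\cN'$.
\end{mylem}

\begin{proof}
Fix a cluster $c$ meeting $\cN'$. Among the markings provided by (F2), choose $M$ with a shortest firing sequence to $M_c$. Suppose that $M$ enables a cluster disjoint from $\cN'$. This cluster must fire in the sequence, and its first firing can be moved to the front. That firing takes no token from $\cN'$, so the circuits of $\cN'$ remain marked and $\cN'$ remains live. This contradicts the choice of $M$.
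\end{proof}

Apply Section~\ref{sse-events} to $\cN'$ marked by $M$. The places outside $\cN'$ keep their tokens, so each ideal $J$ defines a marking $x(J)\in\cR$. The clusters enabled at $x(J)$ are exactly those of the minimal events outside $J$. By (F1), if $e$ is an event of the transition $t$, then
\begin{equation}\label{eq:block}
x(\{f:\ f\not\geq e\})=M_{[t]}.
\end{equation}

\begin{mycor}\label{cor:all}
If one cluster has degree at least $4$, then all of them do.
\end{mycor}

\begin{proof}
Let $(e,g)$ be a proper edge in a T-component, with $e$ an event of $t$. By \eref{eq:block}, the cluster of $g$ is enabled at $M_{[t]}+N_t$. By Lemma~\ref{le:degree}, the property spreads along proper edges, hence to all the clusters meeting the T-component. A T-component containing $t$ meets every cluster fed by $t$. We conclude by (F2) and the strong connectivity of the net.
\end{proof}

So under either assumption of Theorem~\ref{th:fc}, all the degrees are at least $3$. This is the only information on the degrees that we use from now on.

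\subsection{The T-components behave as circuits}

\begin{mylem}\label{le:lines}
For each transition $t$, there are a cluster $t^+\neq[t]$ and an integer $k_t\geq1$ such that $t$ can fire $k_t$ times in a row from $M_{[t]}$, and
\[
M_{[t]}+k_tN_t=M_{t^+}.
\]
The graph $G$ with nodes $\cC$ and an arc from $[t]$ to $t^+$ for each $t$ is strongly connected.
\end{mylem}

\begin{proof}
Consider the poset of a T-component. Each of its transitions can fire three times in a row from the marking \eref{eq:block}. Therefore:
\begin{equation}\label{eq:three}
\mbox{for every event $v$, the only event strictly between $\theta^{-1}v$ and $\theta v$ is $v$.}
\end{equation}

Suppose that there are two distinct proper edges $(v,e)$ and $(w,e)$. Let $t$ be the transition of $v$, and set
\[
J=\{f:\ f\leq\theta^{-1}e\ \mbox{ or }\ f\leq\theta v\}\setminus\{v,\theta v\}.
\]
We have $v\not\leq\theta^{-1}e$, because $(v,e)$ is a proper edge. Together with \eref{eq:three}, this shows that $J$, $J\cup\{v\}$ and $J\cup\{v,\theta v\}$ are ideals. So $t$ can fire twice in a row from $x(J)$. The places of $I(t)\cap O(t)$ have a constant marking in the T-component, which is at least $3$ by \eref{eq:block}. Hence $x(J)\geq2I(t)$.

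The last event of $t$ in $J$ is $\theta^{-1}v$. It is not maximal in $J$, since it lies below $\theta^{-1}e$. So $x(J)-N_t$ has a negative entry, and $t\notin B(x(J))$. By Lemma~\ref{le:test}(b), the firing of $t$ enables a new cluster. That is, there is a proper edge $(v,g)$ with $g$ minimal outside $J\cup\{v\}$.

Then $\theta^{-1}g\in J$ and $\theta^{-1}v<\theta^{-1}g$. By \eref{eq:three}, we cannot have $\theta^{-1}g\leq\theta v$. So $\theta^{-1}g\leq\theta^{-1}e$, and $g=e$ because both cover $v$. It follows that $w\in J$. Since $w\not\leq\theta^{-1}e$, we get $w<\theta v$. By symmetry, $v<\theta w$. Thus $\theta^{-1}v<w<\theta v$, which contradicts \eref{eq:three}.

So Lemma~\ref{le:circuit} applies, and the T-component behaves as a circuit with, say, $k$ tokens. By \eref{eq:block}, the marking $M_{[t]}$ corresponds to having all the tokens in front of $t$. Firing $t$ exactly $k$ times moves them in front of the next transition, whose cluster we call $t^+$.

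The integer $k_t=k$ is the maximal number of consecutive firings of $t$ from $M_{[t]}$. So $k_t$ and $t^+$ do not depend on the T-component. The clusters meeting a T-component lie on a circuit of $G$, and $G$ is strongly connected as in Corollary~\ref{cor:all}.
\end{proof}

\subsection{From circuits to a Jackson network}\label{sse-end}

Two points remain. Different circuits might carry different numbers of tokens. Also, tokens travelling on different circuits might together enable a cluster that none of them enables alone. We exclude both.

\begin{mylem}\label{le:traffic}
There are vectors $v_c\in\Z^{\cP}$ such that $N_t=v_{t^+}-v_{[t]}$ for all $t$. We have $B(M_d)=\{t:t^+=d\}$ for every cluster $d$. All the $k_t$ are equal.
\end{mylem}

\begin{proof}
Let $\gamma$ be an elementary circuit of $G$. Then $\sum_{t\in\gamma}k_tN_t=0$. Let $s$ follow $t$ in $\gamma$. Some input place $p$ of $s$ satisfies $N_t(p)=1$, and $s$ is the only transition of $\gamma$ which can decrease $p$. Hence $k_s\geq k_t$. So $k_t$ is constant along $\gamma$, and $\sum_{t\in\gamma}N_t=0$. Since $G$ is strongly connected, the vectors $v_c$ exist.

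Set $w_c=u^{v_c}$, so that $\kappa'_tw_{t^+}=\kappa_tw_{[t]}$. By Lemma~\ref{le:lines}, $B(M_d)$ contains $\{t:t^+=d\}$. Equation \eref{eq:bal} at $M_d$ therefore gives
\[
\mu_dw_d\ \geq\sum_{t:\,t^+=d}\kappa_tw_{[t]},
\]
with equality only if the inclusion is an equality. Summed over $d$, both sides give $\sum_t\kappa_tw_{[t]}$. This proves the second statement.

Finally, let $s\in d=t^+$, and suppose that $k_s<k_t$. At the reachable marking $M_d-N_t$, each place of $I_d$ holds either as many tokens as in $M_d$, or at least $k_t-1\geq k_s$ tokens. So $s$ can fire $k_s$ times from there, and $t$ remains enabled. Firing $t$ then leads to $M_d+k_sN_s=M_{s^+}$. Thus $t\in B(M_{s^+})$, which gives $s^+=d=[s]$, a contradiction. Hence $k_s\geq k_t$ for all consecutive arcs of $G$, and equality follows by strong connectivity.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:fc}]
Let $k$ be the common value of the $k_t$. The vector $M^*=M_c-kv_c$ does not depend on $c$. For $n\in\N^{\cC}$ with $\sum_cn_c=k$, define
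\[
x(n)=M^*+\sum_cn_cv_c=\frac1k\sum_cn_cM_c .
\]
This vector is integral and non-negative. If $n_c\geq1$, it enables $c$, and the firing of $t\in c$ leads to $x(n-{\bf 1}_c+{\bf 1}_{t^+})$. Since $G$ is strongly connected, all the $x(n)$ belong to $\cR$.

The set $B(x(n))$ contains $\{t:n_{t^+}\geq1\}$. By Lemma~\ref{le:traffic} and \eref{eq:bal}, the latter set has weight $\sum_{d:\,n_d\geq1}\mu_d$. So, by \eref{eq:bal} at $x(n)$, the following two properties are equivalent:
\begin{itemize}
\item $x(n)$ enables a cluster $d$ with $n_d=0$;
\item $B(x(n))$ contains a transition $s$ with $n_{s^+}=0$.
\end{itemize}
Call $n$ {\em bad} if they hold. We show that no vector is bad.

Let $n$ be bad, and fix $b$ with $n_b\geq1$. Let $d$ be enabled at $x(n)$ with $n_d=0$, so that $d\neq b$. If $n\neq k{\bf 1}_b$, choose $a\neq b$ with $n_a\geq1$, and a shortest path from $a$ to $b$ in $G$. Let $s$ be its first arc.
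\begin{itemize}
\item If $s^+\neq d$, then $d$ is still enabled after the firing of $s$. So $n'=n-{\bf 1}_a+{\bf 1}_{s^+}$ is bad.
\item If $s^+=d$, let $t\in d$ be the second arc of the path. Fire $t$ and then $s$ from $x(n)$. This leads to $x(n')$ with $n'=n-{\bf 1}_a+{\bf 1}_{t^+}$. We have $s\in B(x(n'))$ and $n'_d=0$, so $n'$ is bad.
\end{itemize}
In both cases $n'_b\geq1$, and the total distance of the customers to $b$ has decreased. Repeating the operation with the same $b$, we find that $k{\bf 1}_b$ is bad. But $x(k{\bf 1}_b)=M_b$ enables only $b$, a contradiction.

So $x(n)$ enables $c$ if and only if $n_c\geq1$. The set of the $x(n)$ is thus closed under firing, and it equals $\cR$ because the marking graph is strongly connected. The map $n\mapsto x(n)$ is injective, since $n_c$ is the maximal number of consecutive firings of a transition of $c$ from $x(n)$. It is the isomorphism required by Definition~\ref{def:jackson}.
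\end{proof}

\subsection{Counter-examples outside the assumptions}\label{sse-cex}

The assumption on the degrees cannot be removed, as Example~\ref{eg:fj} shows. In the presence of conflicts, the exceptions are not even two-dimensional.

\begin{myeg}
Let $m\geq2$. Take places $p_i,q_i$ and transitions $p_i\rightarrow q_i$ of rate $1$, for $1\leq i\leq m$. For each non-empty $S\subset\{1,\dots,m\}$, add the transition
\[
\sum_iq_i\ \longrightarrow\ \sum_{i\in S}p_i+\sum_{i\notin S}q_i,
\qquad\mbox{of rate }\ m^{-|S|}\Bigl(|S|-\frac{m-|S|}{m}\Bigr)>0 .
\]
With $M_0=\sum_iq_i$, this is a live and safe free-choice net which synchronizes $m$ concurrent activities. Identify a marking with the set $S$ of indices such that $p_i$ is marked. The measure $m^{-|S|}$ satisfies the balance equation at every $S\neq\emptyset$, hence also at $\emptyset$. So the net has a product form.
\end{myeg}

The restriction to constant rates is needed as well.

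\begin{myeg}
Consider a ring of three buffers of capacity $4$ holding six customers. This is a marked graph, with one place for the $x_i$ customers of buffer $i$ and one for its $4-x_i$ free slots. All the degrees equal $4$. There are $19$ markings, so it is not a Jackson net. Yet, with the mass-action rates $x_i(4-x_{i+1})$, it has the well-known invariant measure $\prod_i\binom{4}{x_i}$. Indeed, the balance equation reduces to $\sum_ix_i(4-x_{i+1})=\sum_ix_{i+1}(4-x_i)$.
\end{myeg}

For marked graphs, the threshold $4$ of Theorem~\ref{th:fc} can be lowered to $2$ by Corollary~\ref{cor:twice}, and this is optimal. We do not know whether it can be lowered for all live and bounded free-choice nets.

\end{document}
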